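# Finite length and order-free convergence of SMO-style algorithms for convex quadratic programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Pechyony, Izmailov, Vashist and Vapnik built their solver for SVM+ on a general principle: repeat line searches along finitely many sparse directions. We show that this principle alone makes the iterates converge. For a convex quadratic program that has a solution, every feasible sequence of steps along a fixed finite set of directions has finite length, provided that each step gives sufficient decrease. The order is arbitrary, the steps may be arbitrarily short, and the Hessian may be singular. The same holds for larger working sets if each step moves to the nearest minimizer of its subproblem.

Suppose in addition that the directions generate all feasible cones and that each is searched exactly infinitely often. Then the limit is optimal, and convergence is linear in the number of epochs, however long the epochs are. These results extend to objectives $g(Ex)+c^Tx$ with $g$ smooth and strongly convex.

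For positive definite Hessians and steps that do not overshoot, we give an explicit bound on the length. For exact coordinate search and for SMO, the worst-case length is exponential in the dimension at every fixed condition number above 1.

## 1 Introduction

In learning using privileged information, the SVM+ classifier [22] is obtained from the dual problem

$$
(1.1)\qquad
\begin{aligned}
\min_{\alpha,\beta\ge0}\quad&\frac12\sum_{i,j}\alpha_i\alpha_jy_iy_jK_{ij}+\frac1{2\gamma}\sum_{i,j}(\alpha_i+\beta_i-C)(\alpha_j+\beta_j-C)K^*_{ij}-\sum_i\alpha_i\\
\text{s.t.}\quad&\sum_i y_i\alpha_i=0,\qquad\sum_i(\alpha_i+\beta_i-C)=0,
\end{aligned}
$$

where $K$ and $K^*$ are positive semidefinite kernel matrices. To solve it, Pechyony et al. [16] used the principle behind Platt's SMO [17]: take a maximally sparse feasible direction, optimize along it, and repeat. For (1.1) these directions have two or three nonzero entries, and the resulting method is called aSMO. Their second method, gSMO, optimizes four variables at a time.

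The guarantee in [16] concerns a modified algorithm, following Bordes et al. [3]. A direction may be used only if the objective improves along it at a rate above $\tau>0$ and a step longer than $\kappa>0$ is feasible. Other analyses prescribe a greedy choice of direction, or bound the time between two uses of the same direction. A solver that mixes heuristics, clips its steps and neglects some variables for long periods need not satisfy any of these conditions.

In this paper we ask what the principle guarantees by itself. The usual descent argument shows only that the *squares* of the step lengths are summable, which allows the iterates to drift forever. We prove that the lengths themselves are summable. For a convex quadratic program with a solution, we obtain three results.

1. **Finite length in any order** (Theorem 5.1). If every step follows one of finitely many directions and gives sufficient decrease, then
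$$\sum_k\|x_{k+1}-x_k\|\le M(\sqrt\Delta+\Delta).$$
Here $\Delta$ is the total decrease of the objective, and $M$ is independent of the run. Near the solution set, the length is at most a constant times the initial distance to that set.

2. **Linear convergence in any fair order** (Theorem 5.2). Suppose that the directions generate all feasible cones, as those of SMO and aSMO do. If each is searched exactly infinitely often, the iterates converge to a solution. The remaining length shrinks by a fixed factor in each period that visits all directions.

3. **The size of the constant** (Theorems 6.1 and 6.2). For exact coordinate search in dimension $m$ with condition number $\chi$, the worst-case normalized length lies between $\frac12\omega^{(m-3)/32}$ and $m\,\omega^{(m-1)/2}$, where $\omega=(\chi+1)^2/(4\chi)$. The lower bound also holds for SMO with $2m$ examples.

The first two results need neither a unique solution nor strict complementarity. They concern convergence of the iterates. We do not address the separate question, raised in [16], of whether the stopping test of aSMO is reached in finite time when $\kappa=0$.

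Sec. 2 contains the definitions and Sec. 3 reviews earlier work. Sec. 4 proves the basic length inequality, and Sec. 5 derives the convergence results. Sec. 6 studies the constant, Sec. 7 shows why the assumptions are needed, and Sec. 8 concludes.

## 2 Definitions

We consider the problem

$$(2.2)\qquad\min_{x\in\mathcal F}f(x),\qquad f(x)=g(Ex)+c^Tx,\qquad\mathcal F=\{x\in\mathbb R^m:Ax\le h\}.$$

The matrix $E$ is arbitrary. The function $g$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Every convex quadratic has this form up to an additive constant, with $g=\frac12\|\cdot\|^2$.

We assume that the solution set $X^*$ is nonempty, and write
$$e(x)=f(x)-\min_{\mathcal F}f,\qquad\operatorname{dist}(x)=\min_{z\in X^*}\|x-z\|.$$

Fix a finite set $\mathcal U$ of nonzero vectors, a finite family $\mathcal V$ of linear subspaces, and a number $0<\theta\le\mu/2$. The letter $M$ denotes constants that depend only on these data and on (2.2), unless stated otherwise. Its value may change from line to line.

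**DEFINITION 2.1.** A move from $x$ to $x'$ is a *line step* if $x'-x$ is a multiple of some $u\in\mathcal U$, $f(x')<f(x)$, and
$$(2.3)\qquad f(x)-f(x')\ge\theta\|E(x'-x)\|^2 .$$
It is a *block step* if, for some $V\in\mathcal V$, the point $x'$ is the minimizer of $f$ on $\mathcal F\cap(x+V)$ nearest to $x$.

**DEFINITION 2.2.** A *trajectory* is a finite or infinite sequence $x_0,x_1,\dots$ in $\mathcal F$ in which every move is a line step, a block step or zero. Its *length* is $\sum_k\|x_{k+1}-x_k\|$.

A step *does not overshoot* if $f$ is nonincreasing along the segment from $x$ to $x'$. In that case $\nabla f(x')^T(x'-x)\le0$, and strong convexity gives (2.3).

An *exact search* along $u$ moves to the nearest minimizer of $f$ on the feasible part of the ray $x+\lambda u$, $\lambda\ge0$. It is therefore a line step or zero, whether or not it is clipped. Definition 2.1 also admits damped and over-relaxed steps that satisfy (2.3).

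A direction $u$ is *feasible* at $x$ if $x+\lambda u\in\mathcal F$ for some $\lambda>0$.

**DEFINITION 2.3.** ([3]) The set $\mathcal U$ is a *witness family* if, at every $x\in\mathcal F$, every feasible direction is a nonnegative combination of members of $\mathcal U$ that are feasible at $x$.

Suppose that $\mathcal F$ is given by linear equations and bounds on the variables. The minimal-support vectors of the null space of the equations, normalized and taken with both signs, form a witness family. Indeed, every vector in a subspace is a sum of minimal-support vectors that agree with it in sign [19]. For SVM and SVM+ these are the directions of SMO and aSMO.

**DEFINITION 2.4.** A direction $u$ is *idle* at $x$ if it is infeasible at $x$ or $\nabla f(x)^Tu\ge0$. A stretch $x_p,\dots,x_q$ of a trajectory is an *epoch* if every $u\in\mathcal U$ is idle at one or more of its points.

A direction is idle after an exact search along it, and after a block step in a subspace that contains it. An epoch may have any number of steps.

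We use Hoffman's bound [8]: for a fixed solvable linear system, the distance from a point to the solution set is at most a constant times the largest violation at that point. It gives the following standard estimates (cf. [14, 24]).

Fix $x^*\in X^*$ and put $w^*=Ex^*$. For $x\in\mathcal F$,
$$(2.4)\qquad e(x)\ge\nabla f(x^*)^T(x-x^*)+\tfrac\mu2\|Ex-w^*\|^2,$$
and both terms on the right are nonnegative. The set $X^*$ consists of the points of $\mathcal F$ where both vanish. Hoffman's bound and smoothness give
$$(2.5)\qquad\operatorname{dist}(x)\le M\big(\sqrt{e(x)}+e(x)\big),\qquad e(x)\le M\big(\operatorname{dist}(x)+\operatorname{dist}(x)^2\big).$$

By (2.4), the pair $(Ex,c^Tx)$ is bounded on each level set of $f$ in $\mathcal F$. Linear images of polyhedra are closed, so $f$ attains its minimum on every nonempty polyhedron contained in $\mathcal F$. Thus exact searches and block steps are well defined.

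## 3 Review of earlier convergence results

For SMO, Keerthi and Gilbert [10] and Takahashi and Nishi [20] proved termination when every chosen pair violates optimality by a fixed amount. Chen, Fan and Lin [4] proved an asymptotic linear rate for greedy selection, assuming a positive definite kernel and nondegeneracy. Lucidi et al. [13] treated a cyclic selection of pairs with a proximal term.

For the class (2.2), Luo and Tseng [14] proved linear convergence of the iterates of coordinate descent. Their feasible set is a box, and their order is greedy or almost cyclic, which means that epochs have a bounded number of steps. Global rates for cyclic descent on the SVM dual without bias appear in [24, 6]. Tseng and Yun [21] allow linear equality constraints, with a greedy rule.

Unrestricted orders have been studied for dual coordinate methods [11]. There the constraints on the multipliers are separable, and the main conclusions concern the primal point, which corresponds to $Ex$.

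The general finite-length theorem of Attouch, Bolte and Svaiter [1] requires sufficient decrease and a *relative error* condition. The latter bounds a subgradient of the whole objective by a constant times the step length. It fails for clipped steps and for poorly chosen directions. Theorem 5.1 shows that for (2.2) it can be dropped when there are finitely many directions.

The closest results on length concern linear iterations. Vladimirov, Elsner and Beyn [23] proved bounded variation for convergent products from a finite set of matrices. Güntürk and Thao [7] proved it for relaxed projections onto finitely many subspaces in a regular position, with relaxation parameters bounded away from 0 and 2. These results cover exact searches on an unconstrained quadratic that is bounded below.

Constraints bring two further difficulties. Clipping produces arbitrarily small relaxation parameters. Moreover, the hyperplanes on which the directional derivatives vanish need not have a common point. Our proof shares with [7, 15] the idea of induction on the family of directions, and handles both difficulties. We know of no earlier proof that the iterates converge in unrestricted order for singular problems over general polyhedra.

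## 4 A length inequality

This section works with the variable $w=Ex$ and involves no constraints.

A *system* $S$ is a finite list of pairs $(a_j,c_j)$ with $\|a_j\|=1$ and $c_j\in\mathbb R$. Define
$$\sigma_j(w)=\nabla g(w)^Ta_j+c_j,\qquad G(w)=\max_j|\sigma_j(w)|,$$
with $G=0$ for the empty system. These functions are $L$-Lipschitz. The system is *consistent* if $G$ vanishes somewhere.

Consider a finite sequence $w_0,w_1,\dots$ whose steps are labeled *regular* or *forced*. Forced steps are arbitrary. A regular step has an index $j$ and satisfies
$$w_{k+1}=w_k+\lambda_ka_j,\qquad d_k:=g(w_k)-g(w_{k+1})-\lambda_kc_j\ge\theta\lambda_k^2>0 .$$
Let $T$ be the total length of all steps, $B$ the total length of the forced steps, and $D$ the sum of the gains $d_k$ of the regular steps.

**LEMMA 4.1.** *There is a constant $M$, depending only on $g$, $\theta$ and $S$, such that*

*(a) $T\le M(\sqrt D+D+B)$;*

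*(b) if $S$ is consistent, then $T\le M(\sqrt D+B)$ and $T\le M(G(w_0)+B)$.*

Forced steps make the induction possible. While one direction has a large slope, movement along it is paid for by its gain, and the other directions can treat that movement as forced.

*Proof.* Put $\iota=0$ if $S$ is consistent and $\iota=1$ otherwise. We prove
$$(4.6)\qquad T\le M(\sqrt D+\iota D+B)$$
by induction on the size of $S$. For the empty system, $T=B$. Subsystems of a consistent system are consistent. We may therefore assume (4.6), with the same $\iota$, for every system obtained by deleting one pair.

*Step 1: stages.* Begin a stage at the first regular step that is not yet in a stage. Let this step start at $w_p$, and put $\Gamma=G(w_p)$. Convexity gives $0<d_p\le|\lambda_p|\Gamma$, so $\Gamma>0$.

End the stage with the first step that makes its length exceed $\Gamma/(2L)$, and call the stage *complete*. If the sequence ends before this happens, call the stage *incomplete*. At most one stage is incomplete, and all steps outside the stages are forced.

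Fix a stage, and let $T',D',B'$ be its totals. Call all its steps *interior*, except the last step of a complete stage. The interior steps, and the starting point of every step of the stage, lie in the ball of radius $\Gamma/(2L)$ around $w_p$. Choose $i$ with $|\sigma_i(w_p)|=\Gamma$. On this ball,
$$(4.7)\qquad|\sigma_i|\ge\Gamma/2,\qquad G\le3\Gamma/2 .$$

An interior regular step with index $i$ has gain
$$d_k=\Big|\int_0^{\lambda_k}\sigma_i(w_k+\lambda a_i)\,d\lambda\Big|\ge|\lambda_k|\Gamma/2 .$$
Such steps thus have total length at most $2D'/\Gamma$. Relabel them as forced, and apply the induction hypothesis to the interior steps. The remaining step, if there is one, has length at most $B'+\sqrt{D'/\theta}$. Hence, for a constant $M_1$,
$$(4.8)\qquad T'\le M_1\big(\sqrt{D'}+\iota D'+B'+D'/\Gamma\big).$$

*Step 2: summing over stages.* In a complete stage $T'>\Gamma/(2L)$, so
$$M_1\sqrt{D'}\le\frac{\Gamma}{4L}+\frac{LM_1^2D'}{\Gamma}\le\frac{T'}2+\frac{LM_1^2D'}{\Gamma}.$$
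Then (4.8) gives $T'\le M(\iota D'+B'+D'/\Gamma)$.

In an incomplete stage $T'\le\Gamma/(2L)$. Either $T'\le\sqrt{D'}$, or else $D'/\Gamma\le D'/(2LT')\le\sqrt{D'}/(2L)$. In both cases $T'\le M(\sqrt{D'}+\iota D'+B')$.

Only one stage contributes a square root. Summing, and using the second inequality of (4.7), we obtain
$$(4.9)\qquad T\le M(\sqrt D+\iota D+B+Y),\qquad Y=\sum_{k\text{ regular}}\frac{d_k}{G(w_k)} .$$

*Step 3: inconsistent systems.* The gradient of a strongly convex function is surjective. So if $S$ is inconsistent, the linear equations $y^Ta_j+c_j=0$ have no common solution $y$. Their largest residual is then bounded below by some $G_0>0$. Hence $Y\le D/G_0$, and (4.6) follows.

*Step 4: consistent systems.* Let $G(w^\circ)=0$ and put $\psi(w)=g(w)-\nabla g(w^\circ)^Tw$. Then $\sigma_j=\nabla\psi^Ta_j$, and a regular step has gain $\psi(w_k)-\psi(w_{k+1})$.

Let $W$ be the span of the $a_j$, let $\pi(w)$ minimize $\psi$ on $w+W$, and define
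$$\rho(w)=\sqrt{\psi(w)-\psi(\pi(w))},\qquad\rho_k=\rho(w_k).$$
We need three properties of $\rho$.

* A regular step does not change $\pi(w)$, so $d_k=\rho_k^2-\rho_{k+1}^2$.
* Strong convexity gives $\rho^2\le\|P_W\nabla\psi\|^2/(2\mu)$, where $P_W$ is the orthogonal projection onto $W$. Since the $a_j$ span $W$, we get $\rho\le MG$.
* The function $\rho$ is Lipschitz with constant $L'=L/\sqrt{2\mu}$.

To check the last property, note that $\psi\circ\pi$ is convex. At $w$ it is touched from above by the smooth function $v\mapsto\psi(\pi(w)+v-w)$. It is therefore differentiable, with gradient $\nabla\psi(\pi(w))$. Consequently
$$\|\nabla(\rho^2)(w)\|\le L\|w-\pi(w)\|\le L\sqrt{2/\mu}\,\rho(w).$$
So the continuous function $\rho$ has $\|\nabla\rho\|\le L'$ wherever it is positive, which proves the property.

The first two properties give
$$Y\le M\sum_{k\text{ regular}}\frac{\rho_k^2-\rho_{k+1}^2}{\rho_k}\le2MZ,\qquad Z=\sum_{k\text{ regular}}(\rho_k-\rho_{k+1}).$$

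Assume $D>0$, since otherwise $T=B$. Put $\eta=\sqrt D$ and write $\rho=\min(\rho,\eta)+\max(\rho,\eta)-\eta$. By telescoping, the regular steps decrease $\min(\rho,\eta)$ by at most $\eta+L'B$ in total. Each regular step decreases $\max(\rho,\eta)$ by at most $d_k/(2\eta)$. Hence $Z\le\frac32\sqrt D+L'B$. With (4.9), this completes the induction.

It remains to prove the second bound in (b). Telescoping shows that $Z$ and all the $\rho_k$ are at most $\rho_0+L'B$. Therefore
$$D\le2Z\max_k\rho_k\le2(\rho_0+L'B)^2 .$$
Substitute this into (4.6) and use $\rho_0\le MG(w_0)$. ∎

## 5 Convergence results

**THEOREM 5.1.** *There is a constant $M$ such that the length $\ell$ of every trajectory satisfies*
$$(5.10)\qquad\ell\le M(\sqrt\Delta+\Delta)\qquad\text{and}\qquad\ell\le M\big(\operatorname{dist}(x_0)+e(x_0)\big),$$
*where $\Delta=f(x_0)-\inf_kf(x_k)$. In particular, every infinite trajectory converges.*

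**THEOREM 5.2.** *Let $\mathcal U$ be a witness family and let $\bar e>0$. There are constants $M$ and $\zeta<1$, which may depend on $\bar e$, with the following property. Suppose that a trajectory has $e(x_0)\le\bar e$ and is divided into infinitely many epochs at times $0=k_0<k_1<\cdots$. Then it converges to a point $x_\infty\in X^*$, and*
$$\|x_k-x_\infty\|\le M\zeta^t\operatorname{dist}(x_0)\qquad\text{for all }k\ge k_t .$$
*Such a division exists whenever every $u\in\mathcal U$ is searched exactly infinitely often.*

The constants do not depend on the times $k_t$. We first treat line steps, then bound the length of an epoch from below, and then prove both theorems.

A *jump* is any move within $\mathcal F$ that does not increase $f$.

**PROPOSITION 5.1.** *Consider a finite sequence in $\mathcal F$ made of line steps and jumps. Let $\ell$ be the total length of its line steps, and let $J$ be the sum of $\|E(x_{k+1}-x_k)\|$ over its jumps. Then both bounds in (5.10) hold with $MJ$ added to the right-hand side.*

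*Proof.* A line step along a direction with $Eu=0$ strictly decreases $f$, so $c^Tu\ne0$. Its length is proportional to its gain. These steps have total length at most $M\Delta$, and they do not change $w_k=Ex_k$.

To each other direction associate the pair $(Eu,\,c^Tu)/\|Eu\|$. A line step along $u$ becomes a regular step for this system, with the same gain and proportional length. Jumps become forced steps. Since $D\le\Delta$ and $B=J$, Lemma 4.1(a) gives the first bound.

For the second bound, call a pair *tight* if $\sigma_j(w^*)=0$. Choose $e_0>0$ so small that every other pair satisfies $|\sigma_j|\ge|\sigma_j(w^*)|/2$ on the ball of radius $\sqrt{2e_0/\mu}$ around $w^*$.

If $e(x_0)>e_0$, then $\Delta\le e(x_0)$ and $\sqrt\Delta\le e(x_0)/\sqrt{e_0}$, so the first bound implies the second.

If $e(x_0)\le e_0$, then all $w_k$ lie in that ball, by (2.4). A step of a pair that is not tight gains at least a constant times its length. These steps therefore have total length at most $Me(x_0)$. Relabel them as forced.

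The tight pairs form a consistent system, for which
$$G(w_0)\le L\|w_0-w^*\|\le L\|E\|\operatorname{dist}(x_0).$$
The second bound of Lemma 4.1(b) finishes the proof. ∎

**LEMMA 5.1.** *Let $\mathcal U$ be a witness family. An epoch of length $\ell$ that starts at $x$ satisfies $\min(\operatorname{dist}(x),1)\le M\ell$.*

*Proof.* Let $I$ be the set of constraints that are active at one or more points of the epoch. Each of them has slack at most $M\ell$ at $x$. Let $\mathcal F_I$ be the set of points of $\mathcal F$ at which all of them are active.

Suppose that $\mathcal F_I$ is empty. The linear program that minimizes the largest of these slacks over $\mathcal F$ then has a positive value. There are finitely many sets $I$, so $\ell\ge1/M$, and we are done.

Otherwise, Hoffman's bound gives $z\in\mathcal F_I$ with $\|z-x\|\le M\ell$. Let $u\in\mathcal U$ be feasible at $z$. Then $A_iu\le0$ for all $i\in I$, so $u$ is feasible at every point of the epoch. It is idle at one of these points, and there $\nabla f^Tu\ge0$. Since $\nabla f$ is Lipschitz,
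$$\nabla f(z)^Tu\ge-M\ell .$$

Let $z^*$ be the solution nearest to $z$. By the witness property and Carathéodory's theorem, $z^*-z=\sum_u\nu_uu$, where $\nu_u\ge0$ and the directions used are linearly independent and feasible at $z$. There are finitely many independent subsets of $\mathcal U$, so $\sum_u\nu_u\le M\operatorname{dist}(z)$. By convexity,
$$e(z)\le-\nabla f(z)^T(z^*-z)\le M\ell\operatorname{dist}(z).$$

The first inequality of (2.5) gives $\operatorname{dist}(z)\min(\operatorname{dist}(z),1)\le Me(z)$. Hence $\min(\operatorname{dist}(z),1)\le M\ell$. The claim follows because $\|z-x\|\le M\ell$. ∎

*Proof of Theorem 5.1.* It suffices to treat finite trajectories. We simulate block steps by line steps.

For $V\in\mathcal V$ there are finitely many cones $\{v\in V:A_iv\le0\text{ for }i\in I\}$, and each is finitely generated. Let $\mathcal U_V\subset V$ be a finite set containing generators of all of them. It is a witness family for every slice $\mathcal F\cap(x+V)$. Add all the sets $\mathcal U_V$ to $\mathcal U$.

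Consider a block step from $x$ to $x'$ in the subspace $V$. Starting at $x$, perform exact searches cyclically along $\mathcal U_V$. By Proposition 5.1 this run has finite length. It therefore converges to a point $z$, and the lengths of its cycles tend to zero.

Each cycle is an epoch for the problem restricted to the slice. Lemma 5.1 for that problem shows that $z$ minimizes $f$ on the slice. Hence $Ez=Ex'$. Also $\|z-x\|\ge\|x'-x\|$, since $x'$ is the nearest minimizer.

Given $\varepsilon>0$, stop the run close to $z$ and jump to $x'$. This replaces the block step by line steps of total length at least $\|x'-x\|-\varepsilon$, followed by a jump that contributes at most $\varepsilon$ to $J$.

Do this for every block step. Apply Proposition 5.1 to the original problem with the enlarged set of directions, and let $\varepsilon\to0$. ∎

*Proof of Theorem 5.2.* By Theorem 5.1 the trajectory converges. Let $R_t$ be its length after time $k_t$.

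By (2.5), on the set $\{e\le\bar e\}$ the function $\operatorname{dist}$ is bounded and $e\le M\operatorname{dist}$. Apply the second bound of (5.10) to the tail starting at $x_{k_t}$, and then Lemma 5.1 to the epoch starting there:
$$R_t\le M\min(\operatorname{dist}(x_{k_t}),1)\le M_2(R_t-R_{t+1}),$$
where we may take $M_2>1$. Hence $R_{t+1}\le\zeta R_t$ with $\zeta=1-1/M_2$, and $R_0\le M\operatorname{dist}(x_0)$.

For $k\ge k_t$ we have $\|x_k-x_\infty\|\le R_t$. The displayed inequality also gives $\operatorname{dist}(x_{k_t})\to0$, so $x_\infty\in X^*$. ∎

**COROLLARY 5.1.** *Fix an SVM or SVM+ dual problem with positive semidefinite kernels.*

1. *The multipliers produced by SMO or aSMO converge under every selection rule, even with $\tau=\kappa=0$. The same holds for gSMO, and for decomposition with working sets of any size, if each step takes the nearest solution of its subproblem.*
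2. *If every maximally sparse direction is searched exactly infinitely often, however rarely, then the multipliers converge to an exact solution. The rate is linear in the number of epochs.*
3. *With thresholds $\tau,\kappa>0$, the algorithm of [3, 16] stops after at most $M(1/\tau+1/\kappa)$ iterations under every selection rule.*

*Proof.* The first two claims are instances of Theorems 5.1 and 5.2. In the third, a step along $u$ has size $\lambda\ge\min\{\kappa,\ \tau/(L\|Eu\|^2)\}$, where the second entry is infinite if $Eu=0$. The feasible set is compact, so Theorem 5.1 bounds the sum of the step sizes by a constant. ∎

For comparison, counting the gain of each iteration gives $O(1/\tau^2+1/(\tau\kappa))$ in the third claim.

**REMARK 5.1.** Both theorems remain true if $g$ is only strongly convex and smooth on each ball, provided that $X^*\ne\emptyset$. The constants then depend on a bound $\bar e\ge e(x_0)$. This covers logistic and exponential losses whose minimum is attained.

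To see this, note that $g(w)-g(w^*)-\nabla g(w^*)^T(w-w^*)$ is convex with a unique minimizer, and hence coercive. At $w=Ex$ it is at most $e(x)$. So $\|Ex\|<R$ on $\{e\le\bar e\}$ for some $R$.

Take a smooth, compactly supported $\varphi$ that equals 1 on the ball of radius $2R$. Replace $g$ by $\varphi g+M(\|w\|-R)_+^2$. For large $M$ this function is globally strongly convex and smooth. It agrees with $g$ on the ball of radius $R$, so by convexity the level set and the trajectories in it are unchanged.

## 6 The size of the constant

The induction in Sec. 4 gives very large constants. For definite quadratics, a different argument gives an explicit one.

Let $f$ be quadratic, with Hessian $H$ positive definite on the span of $\mathcal U$. Let $r$ be the dimension of this span. We use the inner product $\langle a,b\rangle=a^THb$, and write $\ell_H$ for length in the corresponding norm. Scale the directions to unit length in this norm. Let $\delta$ be the least volume of a parallelepiped spanned by linearly independent directions, measured in its own dimension.

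**THEOREM 6.1.** *Every sequence of line steps that do not overshoot, with total decrease $\Delta$, satisfies*
$$\ell_H\le\frac r\delta\sqrt{2\Delta}.$$

We construct a convex function that is uniformly close to $f$ and decreases at a fixed rate along every such step. The construction takes a maximum over subspaces with recursively chosen offsets. This device comes from the Lipschitz theory of reflection in polyhedra [5, 12], and we use it through its convex conjugate.

*Proof.* All norms and projections in this proof refer to $\langle\cdot,\cdot\rangle$. Work in the affine space $x_0+\operatorname{span}\mathcal U$, with the origin at the unconstrained minimizer of $f$ on that space. Up to a constant, $f(x)=\frac12\|x\|^2$. We may assume that $\mathcal U=-\mathcal U$, that the sequence is finite, and that $\Delta>0$.

A *flat* is the span of a subset of $\mathcal U$, including $\{0\}$. For a flat $V$, let $P_V$ be the projection onto $V$ and $Q_V=I-P_V$. Let $\delta_V\le1$ be the least volume of a basis of $V$ taken from $\mathcal U$, with $\delta_{\{0\}}=1$. Put
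$$b_V=\frac{\dim V}{\delta_V}\le R:=\frac r\delta .$$

For $u\in\mathcal U\setminus V$, write $V'=V+\mathbb Ru$, $s=\|Q_Vu\|$ and $t=\|P_Vu\|$. Then $\delta_{V'}\le s\delta_V$, so $sb_{V'}\ge b_V+1$. Since $s^2+t^2=1$,
$$(6.11)\qquad s^2(b_{V'}^2-b_V^2)\ge t^2b_V^2+2b_V+1\ge(1+tb_V)^2 .$$

For $\eta>0$ define
$$\Psi(y)=\tfrac12\max_V\big(\|Q_Vy\|^2+\eta^2b_V^2\big),\qquad\Phi(x)=\max_y\big(\langle x,y\rangle-\Psi(y)\big).$$
We have $\frac12\|y\|^2\le\Psi(y)\le\frac12\|y\|^2+\frac12\eta^2R^2$, and therefore
$$(6.12)\qquad\tfrac12\|x\|^2-\tfrac12\eta^2R^2\le\Phi(x)\le\tfrac12\|x\|^2 .$$

We claim that if $u\in\mathcal U$, $\langle u,x\rangle<0$ and $y\in\partial\Phi(x)$, then $\langle u,y\rangle\le-\eta$.

Indeed, $x\in\partial\Psi(y)$. So $x$ is a convex combination of the vectors $Q_Vy$ over the flats that attain the maximum in $\Psi(y)$. One of these flats has $\langle u,Q_Vy\rangle<0$, and in particular $u\notin V$.

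Comparing $V$ with $\{0\}$ gives $\|P_Vy\|\le\eta b_V$. Comparing it with $V'$ gives
$$\frac{\langle u,Q_Vy\rangle^2}{s^2}=\|Q_Vy\|^2-\|Q_{V'}y\|^2\ge\eta^2(b_{V'}^2-b_V^2).$$
By (6.11), $\langle u,Q_Vy\rangle\le-\eta(1+tb_V)$. Also $\langle u,P_Vy\rangle\le\eta tb_V$. Adding the two inequalities proves the claim.

Along a step in direction $u$ that does not overshoot, $\langle u,x\rangle<0$ except possibly at the endpoint. So $\Phi$ decreases at rate at least $\eta$. By (6.12), $\eta\ell_H\le\Delta+\frac12\eta^2R^2$. Take $\eta=\sqrt{2\Delta}/R$. ∎

Before scaling, the directions of SMO and aSMO are integer vectors with squared Euclidean norm at most 2 and 6, respectively. Independent integer vectors have Euclidean Gram determinant at least 1. So if $H$ is positive definite with condition number $\chi$, then $r/\delta$ is at most $r(2\chi)^{r/2}$ for SMO and $r(6\chi)^{r/2}$ for aSMO.

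This exponential growth cannot be avoided. Let $\Lambda(m,\chi)$ be the supremum of $\ell_H/\sqrt{2\Delta}$ over all positive definite $m\times m$ matrices $H$ with condition number at most $\chi$, and all finite sequences of exact unconstrained coordinate minimizations with $\Delta>0$.

**THEOREM 6.2.** *Let $m\ge3$, $\chi>1$ and $\omega=(\chi+1)^2/(4\chi)$. Then*
$$\tfrac12\,\omega^{(m-3)/32}\le\Lambda(m,\chi)\le m\,\omega^{(m-1)/2}.$$
*The lower bound also holds for the supremum over runs of SMO, with arbitrary feasible start and pair order, on SVM problems with $2m$ examples and kernel condition number at most $\chi$.*

*Proof. Upper bound.* Wielandt's inequality [9] states that $a^Tb=0$ implies
$$(a^THb)^2\le\Big(\frac{\chi-1}{\chi+1}\Big)^2(a^THa)(b^THb).$$
Hence the angle between a coordinate vector and the span of any others has sine at least $\omega^{-1/2}$. So $\delta\ge\omega^{-(m-1)/2}$, and Theorem 6.1 applies.

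*The hard instance.* Put $a=(\chi-1)/(2\sqrt\chi)$, so that $\omega=1+a^2$. Let $q\ge1$ be the least power of two with $a^2q\ge2$, and let $p=\lfloor m/(2q)\rfloor$. Assume for now that $p\ge1$.

Take an orthogonal $q\times q$ matrix $W$ with entries $\pm q^{-1/2}$, and define
$$N=\frac12\begin{pmatrix}W&W\\-W&-W\end{pmatrix}.$$
Then $N^2=0$, and $N^TN$ and $NN^T$ are complementary orthogonal projections. Each column of $N$ has squared Euclidean norm $1/2$ and $\ell_1$-norm $\sqrt q$.

Use $p$ layers of variables $x^1,\dots,x^p\in\mathbb R^{2q}$, with $x^0=x^{p+1}=0$, and set
$$2f(x)=\sum_{t=1}^{p+1}\|x^t-aNx^{t-1}\|^2+a^2\sum_{t=1}^p\|Nx^t\|^2 .$$
Every diagonal entry of the Hessian equals $\omega$. Any leftover coordinates are uncoupled, get the same diagonal entry, and stay at zero.

The change of variables $v_t=Nx^t$, $z_t=NN^Tx^t$ is an isometry, and it gives
$$2f=\|z_1\|^2+\sum_{t=1}^{p-1}\big(\omega\|v_t\|^2+\|z_{t+1}-av_t\|^2\big)+(1+2a^2)\|v_p\|^2 .$$
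The middle terms have the matrix $\begin{pmatrix}1+2a^2&-a\\-a&1\end{pmatrix}$, with trace $2\omega$ and determinant $\omega$. Its eigenvalues therefore have ratio $\chi$. The coefficients of the two end terms are its diagonal entries, so they lie between its eigenvalues. Hence the condition number of $H$ is at most $\chi$.

Since $N^2=0$, the minimizer over the layers $t,\dots,p$, with the earlier layers fixed, has $x^t=aNx^{t-1}$ and all later layers zero.

*The order of the steps.* Fix $\varepsilon>0$. The procedure Relax$(p+1)$ does nothing. For $t\le p$, Relax$(t)$ is as follows.

1. Call Relax$(t+1)$.
2. For each coordinate of layer $t$, minimize over that coordinate and then call Relax$(t+1)$.
3. Return if $\|x^t-aNx^{t-1}\|_1$ is below the tolerance of this call. Otherwise go to step 2.

The $k$-th call to be started has tolerance $\varepsilon2^{-k}$. Every call returns, by downward induction on $t$. Otherwise it would search every coordinate of the layers $t,\dots,p$ infinitely often, and by Theorem 5.2 it would converge to the minimizer described above.

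Start with one coordinate of layer 1 equal to 1 and all other variables zero, and call Relax$(1)$. Let $\ell_t$ be the sum of the absolute step sizes in layer $t$. Then $\ell_1\ge1-\varepsilon$.

A step of size $\lambda$ in layer $t<p$ moves the target $aNx^t$ by $a\sqrt q\,|\lambda|$ in the $\ell_1$-norm. The calls of Relax$(t+1)$ just before and just after this step bring $x^{t+1}$ to the old and the new target, up to their tolerances. Each tolerance is counted at most twice, so
$$\ell_{t+1}\ge a\sqrt q\,\ell_t-2\varepsilon .$$
We have $\ell_H\ge\sqrt\omega\,\ell_p$ and $2\Delta\le\omega$. Letting $\varepsilon\to0$ gives
$$\Lambda(m,\chi)\ge(a^2q)^{(p-1)/2}.$$
This also holds for $p=0$, because a single exact step has ratio 1.

If $q=1$, then $a^2\ge2$, so $a^2\ge\sqrt\omega$, and $p-1\ge(m-3)/2$. The bound is then at least $\omega^{(m-3)/8}$.

If $q>1$, then $a^2q<4$, so $p-1\ge ma^2/8-2$. Using also $\Lambda\ge1$ when $p=0$, we get
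$$\Lambda(m,\chi)\ge2^{(p-1)/2}\ge\tfrac12\,2^{ma^2/16}\ge\tfrac12\,\omega^{m/32},$$
since $4^{a^2}\ge1+a^2$.

*Realization by SMO.* Choose $s\in\{\pm1\}^m$ to maximize $s^TH^{-1}s$. Flipping one sign shows that $s_i(H^{-1}s)_i\ge(H^{-1})_{ii}>0$. With $S=\operatorname{diag}(s)$ and $H'=SHS$, the vector $x^\circ=H'^{-1}\mathbf 1$ is therefore positive.

Take $m$ pairs of examples, with opposite labels in each pair. Choose the kernel so that $(y_iy_jK_{ij})=H'\otimes I_2$, and take $C>\max_ix_i^\circ$. The kernel has the same condition number as $H$.

At the points $\alpha=x\otimes(1,1)$ the equality constraint holds, and the negated SVM dual objective is $x^TH'x-2\cdot\mathbf 1^Tx$. An unclipped SMO step on the $i$-th pair is an exact minimization over $x_i$.

Multiply the run above by $S$, scale it down, and translate it by $x^\circ$. It then stays inside the box, so no step is clipped. Its ratio $\ell_H/\sqrt{2\Delta}$ is unchanged. ∎

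For $\chi$ near 1, $\log\omega$ has order $(\chi-1)^2$. So the worst-case length of coordinate search is polynomial in $m$ exactly when $\chi-1=O(\sqrt{\log m/m})$.

## 7 Necessity of the assumptions

**Finitely many directions.** Let $f=\frac12\|x\|^2$, and take two directions at an acute angle $\phi$. Start at a unit vector in their plane that is orthogonal to the first direction, and minimize alternately along the two lines. The nonzero steps have lengths $\sin\phi\cos^k\phi$ for $k\ge0$. So $\ell=\cot(\phi/2)$, while $\Delta=1/2$.

Every infinite set of lines through the origin contains pairs at arbitrarily small angles. Hence (5.10) fails for this $f$ and *every* infinite set of pairwise nonparallel directions. The example also shows that the constant $2/\sin\phi$ given by Theorem 6.1 is asymptotically exact as $\phi\to0$.

**Convexity.** We adapt Powell's example [18]. Let $f=-(x_1x_2+x_2x_3+x_3x_1)$ on $[-2,2]^3$, and put $t_k=(-1)^k(1+1/k)$. Start at $(t_1,t_2,t_3)$. In move $k$, change the coordinate equal to $t_k$ into $t_{k+3}$.

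The derivative of $f$ in that coordinate is the constant $-(t_{k+1}+t_{k+2})$. Its sign is opposite to that of $t_{k+3}-t_k$, so $f$ decreases linearly during the move. Cut the move into pieces so short that each decreases $f$ by at least its squared length. All steps then give sufficient decrease, and $f$ is bounded below. But each move has length greater than 2, so the iterates do not converge.

**The form of the objective.** Some structure beyond smoothness and convexity is also needed. Bolte and Pauwels [2] constructed a smooth coercive convex function on which the iterates of exact block coordinate minimization do not converge.

## 8 Conclusions

For convex quadratic programs, and more generally for (2.2), finitely many directions and sufficient decrease force the iterates to converge. If the directions form a witness family and each is searched exactly infinitely often, the limit is optimal and the rate per epoch is linear. A selection heuristic can therefore be combined with arbitrarily rare sweeps through all directions, without a step-size safeguard or a new convergence proof.

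The constants can be large, and Theorem 6.2 shows that for the length this is unavoidable. That theorem does not show that the rate per epoch must be poor. For well-conditioned problems, does every order halve the optimality gap within polynomially many epochs?
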